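\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\loccto}[1][]{\xrightarrow{\textnormal{LOCC}}_{#1}}
\newcommand{\rate}[2]{R_{\textnormal{LOCCq}}(#1\to #2)}

\title{A short proof that additive entanglement measures characterize
pure-state conversion rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

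\begin{abstract}
Consider the conversion of one multipartite pure state into another by local
operations and classical communication, with vanishing error and a sublinear
amount of quantum communication. Vrana proved that the optimal rate is the
infimum of the ratios given by entanglement measures that are normalized, fully
additive, monotone on average and asymptotically continuous. We give a short
proof of this theorem from the Hahn--Banach theorem, teleportation and
Schumacher compression. Asymptotic continuity is obtained by passing one register
of small entropy once along the parties. For a fixed number of parties, this also
gives a continuity bound for these measures on pure states in which the
coefficient of the logarithm of the dimension is linear in the distance,
answering a question from the original paper.
\end{abstract}

\section{Introduction}

For pure states of two parties, asymptotic conversion by local operations and
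classical communication (LOCC) is governed by one function. The optimal rate is
the ratio of the entanglement entropies \cite{BBPS}, and natural axioms leave no
other choice of measure \cite{PR,DHR}. With three or more parties a single
function cannot play this role, since Bell pairs shared by different pairs of
parties cannot be converted into each other. It remains true that each additive,
asymptotically continuous entanglement measure bounds the rate from above.

Vrana showed that these bounds, taken together, are tight for the rate
$\rate{\varphi}{\psi}$ of \cite{BPRST}, which allows a vanishing error and a
sublinear amount of quantum communication. Precise definitions are given in
Definitions~\ref{def:rate} and~\ref{def:measure}.

\begin{theorem}[{\cite[Theorem 1.1]{Vrana}}]\label{thm:main}
Let $\varphi$ and $\psi$ be pure states of $k\ge2$ parties with
finite-dimensional local spaces. Then
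\begin{equation}\label{eq:main}
\rate{\varphi}{\psi}=\inf_{E:\,E(\psi)\neq0}\frac{E(\varphi)}{E(\psi)},
\end{equation}
where $\inf\emptyset=\infty$, and $E$ runs through the real functions on the
$k$-partite pure states of all finite dimensions that are
\begin{itemize}
\item equal to $1$ on the Greenberger--Horne--Zeilinger (GHZ) state,
\item fully additive,
\item monotone on average under LOCC,
\item asymptotically continuous.
\end{itemize}
\end{theorem}

The purpose of this paper is to give a simpler proof. The original one obtains
additive monotones from Fritz's rate formula for ordered commutative monoids
\cite{Fritz}, after matching the notion of rate used there with the operational
one. The main difficulty is then to show that these monotones are asymptotically
continuous. This is done by proving a chain rule for direct sums of states, which
rests on a theorem about performing LOCC transformations term by term in a direct
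sum \cite{JV}, and then analysing a measurement on a suitably tuned direct sum.
The later work \cite{Bugar} relies on the same continuity argument.

We need neither the rate formula, nor the chain rule, nor the termwise
transformations. The monotones come from one application of the Hahn--Banach
theorem. By Schumacher compression, they increase by at most the entropy of a
register when that register is handed from one party to another. Continuity then
follows from a protocol on a single copy. One party prepares a register which, up
to a branch of small weight, holds a copy of the shared state. The register visits
each party once, and in the rare branch it exchanges its contents for the shared
state. Its entropy is small at all times, and a final measurement turns the shared
state into a prescribed nearby one with high probability. The same protocol gives
the following estimate, where $h$ is the binary entropy.

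\begin{theorem}\label{thm:estimate}
Let $E$ have the four properties listed in Theorem~\ref{thm:main}, let
$\varphi,\psi$ be unit vectors in the same $k$-partite space $\mathcal{H}$, and
put $p=\|\varphi-\psi\|/(1+\|\varphi-\psi\|)$. Then
\begin{equation}\label{eq:estimate}
|E(\varphi)-E(\psi)|\le(k+1)\,p\log\dim\mathcal{H}+(k-1)\,h(p).
\end{equation}
\end{theorem}

If the two states have purified distance $\delta$, their phases can be chosen so
that $p\le\sqrt2\,\delta$. For fixed $k$, the coefficient of
$\log\dim\mathcal{H}$ is therefore $O(\delta)$. The bound in \cite{Vrana} has
$O(\delta^{2/(k+1)})$ in this place, and Section~5 of that paper asks whether
$O(\delta)$ is possible.

Several ingredients come from earlier work. The plan of first finding monotones
by convex separation and then proving them continuous is that of
\cite{Fritz,Vrana}. The rules in Lemma~\ref{lem:rules} belong to the calculus of
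resource inequalities of Devetak, Harrow and Winter \cite{DHW}, and the converse
bound, Proposition~\ref{prop:converse}, is the usual argument in the form given
in \cite{Vrana}. Filtering the target out of a superposition of the source and an
auxiliary vector is also a step in \cite{Vrana}, and weakly excited control
systems were used to implement nonlocal gates cheaply in \cite{CDKL,Berry}.
Schmitt and Sutter \cite{SS} recently showed that nearby bipartite states, even
mixed ones, can be interconverted at a small entanglement cost. Their protocol is
a Grover search over many copies, with an oracle built from controlled swaps and
teleportation. To our knowledge, what is new here is the one-pass protocol of
Proposition~\ref{prop:continuity} and its use in place of the chain rule.

Section~\ref{sec:asymptotic} constructs the monotones. Section~\ref{sec:pure}
proves their continuity and the converse bound, and deduces both theorems.

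\section{Notations}

We fix $k\ge2$, take logarithms in base two, and write
$h(p)=-p\log p-(1-p)\log(1-p)$. A pure state is a unit vector in a space
$\mathcal{H}=\mathcal{H}_1\otimes\cdots\otimes\mathcal{H}_k$, where party $j$
holds $\mathcal{H}_j$. Each local space is identified with some
$\complexes^{d_j}$, so that the pure states form a set. Tensor products of states
are taken party by party, and
$\GHZ=(\ket{0\ldots0}+\ket{1\ldots1})/\sqrt2$. The von Neumann entropy of the
reduced state of a register $M$ is denoted by $H(M)$.

Errors are measured in the purified distance $D$ \cite{TCR}. It is a metric on
density operators, does not increase under channels, and is subadditive under
tensor products. When one argument is pure, it is given by
\begin{equation}\label{eq:distance}
D(\rho,\beta)^2=1-\langle\beta|\rho|\beta\rangle.
\end{equation}
We write $\alpha\loccto[\epsilon]\beta$ if some LOCC protocol maps $\alpha$ to a
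state within distance $\epsilon$ of $\beta$. Errors at most add up when protocols
are run in sequence or side by side. Protocols have finitely many rounds and
outcomes. Admitting limits of such protocols would not change the rates, since a
vanishing error is allowed.

We use the following three textbook results.
\begin{itemize}
\item \emph{Teleportation} \cite{BBCJPW}. With LOCC and one GHZ state, any party
can send a qubit to any other. (The remaining parties first measure in the basis
$(\ket0\pm\ket1)/\sqrt2$, which leaves a Bell pair.)
\item \emph{Schumacher compression} \cite{Schumacher}. If a register $M$ is in
the state $\rho$ and $\delta>0$, there are projections $\Pi_n$ of rank at most
$2^{n(H(M)+\delta)}$ with $\Tr\Pi_n\rho^{\otimes n}\to1$.
\item \emph{The Hahn--Banach theorem} \cite[Theorem 3.2]{Rudin}. If $V$ is a real
vector space, $N:V\to\reals$ is subadditive and positively homogeneous, and
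$u\in V$, then there is a linear functional $L\le N$ with $L(u)=N(u)$.
\end{itemize}

\section{Asymptotic LOCC transformations}\label{sec:asymptotic}

We use the definition of the rate from \cite{Vrana}, in which the quantum
communication is supplied in the form of GHZ states.

\begin{definition}\label{def:rate}
A rate $r\ge0$ is \emph{achievable} from $\varphi$ to $\psi$ if, for every
$\delta>0$,
\begin{equation}
\varphi^{\otimes n}\otimes\GHZ^{\otimes\lfloor\delta n\rfloor}
\loccto[o(1)]\psi^{\otimes\lceil rn\rceil}
\qquad\text{as }n\to\infty.
\end{equation}
We let $\rate{\varphi}{\psi}\in[0,\infty]$ be the supremum of these $r$.
\end{definition}

It is convenient to allow several states on each side. Let $V$ be the real vector
space with one basis vector $[\alpha]$ for each pure state $\alpha$, let $V_+$
consist of the finite combinations with nonnegative coefficients, and put
$g=[\GHZ]$. For $x=\sum_\alpha x_\alpha[\alpha]\in V_+$ define the state
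$x^{(n)}=\bigotimes_\alpha\alpha^{\otimes\lceil nx_\alpha\rceil}$.

\begin{definition}\label{def:order}
For $x,y\in V_+$ we write $x\succeq y$ if, for every $\delta>0$,
\begin{equation}\label{eq:order}
x^{(n)}\otimes\GHZ^{\otimes\lfloor\delta n\rfloor}\loccto[o(1)]y^{(n)}
\qquad\text{as }n\to\infty.
\end{equation}
\end{definition}
Thus $r$ is achievable exactly when $[\varphi]\succeq r[\psi]$.

\begin{lemma}\label{lem:rules}
The following hold for $x,y,z\in V_+$.
\begin{enumerate}
\item\label{it:preorder} The relation $\succeq$ is reflexive and transitive.
Inequalities can be added, and multiplied by any $t>0$.
\item\label{it:unit} $cg\succeq x\succeq0$ for some $c>0$.
\item\label{it:closure} If $x+\delta g\succeq y$ for all $\delta>0$, then
$x\succeq y$.
\item\label{it:cancel} If $x+z\succeq y+z$, then $x\succeq y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every state can be discarded. It can also be made exactly from finitely many GHZ
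states, as one party can prepare it and teleport the shares. Consequently
Definition~\ref{def:order} is not affected if the number of copies of each state
in \eqref{eq:order} is changed by $o(n)$: surplus copies are discarded, and
missing ones are made from $o(n)$ GHZ states. In particular, rounding can be
ignored, and \ref{it:unit} follows. We get \ref{it:preorder} by running protocols
in sequence, side by side, or with $\lceil tn\rceil$ in place of $n$, and
\ref{it:closure} holds because $\delta$ is arbitrary in \eqref{eq:order}.

For \ref{it:cancel}, applying the hypothesis $m$ times gives
$mx+z\succeq my+z$. If $cg\succeq z$, then
$x+\frac cm g\succeq x+\frac1m z\succeq y+\frac1m z\succeq y$ for every $m\ge1$,
and \ref{it:closure} applies.
\end{proof}

We need three kinds of inequalities. In the last one, $\alpha$ and $\beta$ are
the same vector, with a different division of the registers among the parties.

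\begin{lemma}\label{lem:inequalities}\leavevmode
\begin{enumerate}
\item $[\alpha\otimes\beta]\succeq[\alpha]+[\beta]\succeq[\alpha\otimes\beta]$.
\item If an LOCC protocol applied to $\alpha$ yields, with probability $P(i)$,
the public outcome $i$ and the pure state $\alpha_i$, then
$[\alpha]\succeq\sum_iP(i)[\alpha_i]$.
\item If $\beta$ arises from $\alpha$ by handing a register $M$ from one party to
another, then $[\alpha]+H(M)\,g\succeq[\beta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a regrouping of tensor factors. For (ii), run the protocol on each of
$n$ copies. By Chebyshev's inequality, with probability $1-o(1)$ every outcome
$i$ occurs at least $nP(i)-n^{2/3}$ times, and the missing copies can be made from
$o(n)$ GHZ states. For (iii), the sender measures $\{\Pi_n,I-\Pi_n\}$ on the $n$
copies of $M$, where $\Pi_n$ is the Schumacher projection for the reduced state
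$\rho$ of $M$. On the first outcome it teleports the range of $\Pi_n$, using at
most $\lceil n(H(M)+\delta)\rceil$ GHZ states. By \eqref{eq:distance} the squared
error is at most $1-(\Tr\Pi_n\rho^{\otimes n})^2$, which tends to $0$.
\end{proof}

A rate that is not achievable is ruled out by a linear functional.

\begin{proposition}\label{prop:separation}
Suppose that $r\ge0$ is not achievable from $\varphi$ to $\psi$. Then there is a
linear $L:V\to\reals$ such that $L(g)=1$, $L(x)\ge L(y)$ whenever $x\succeq y$,
and $L([\varphi])<rL([\psi])$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:rules}, $C=\{x-y:x\succeq y\}$ is a convex cone containing $0$
and $g$. Moreover, if $x,y\in V_+$ and $x-y\in C$, then $x\succeq y$. Indeed,
from $x-y=x'-y'$ with $x'\succeq y'$ we get $x+y'=y+x'\succeq y+y'$, and $y'$ can
be cancelled. Define
\begin{equation}
N(v)=\inf\{t\in\reals:tg-v\in C\},\qquad u=r[\psi]-[\varphi].
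\end{equation}
We have $N<\infty$ by Lemma~\ref{lem:rules}\ref{it:unit}, and $N$ is subadditive
and positively homogeneous because $C$ is a convex cone. Also $N(u)>0$, for
otherwise $[\varphi]+\delta g\succeq r[\psi]$ for every $\delta>0$, and $r$ would
be achievable. Since $N(u)\le N(v)+N(u-v)$, the value $-\infty$ does not occur.

The Hahn--Banach theorem gives a linear $L\le N$ with $L(u)=N(u)>0$. For $v\in C$
we have $L(-v)\le N(-v)\le0$, so $L$ respects $\succeq$. Finally, $N(g)\le1$ and
$N(-g)\le-1$ force $L(g)=1$.
\end{proof}

\section{Entanglement measures on pure states}\label{sec:pure}

\begin{definition}\label{def:measure}
A real function $E$ on pure states is
\begin{itemize}
\item \emph{normalized} if $E(\GHZ)=1$;
\item \emph{fully additive} if $E(\alpha\otimes\beta)=E(\alpha)+E(\beta)$ for all
$\alpha,\beta$;
\item \emph{monotone on average} if $E(\alpha)\ge\sum_iP(i)E(\alpha_i)$ for every
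protocol as in Lemma~\ref{lem:inequalities}(ii);
\item \emph{asymptotically continuous} if for every $\eta>0$ there is a $t>0$
such that, for all $\mathcal{H}$ and all $\alpha,\beta\in\mathcal{H}$ with
$D(\alpha,\beta)\le t$, we have
$|E(\alpha)-E(\beta)|\le\eta\,(1+\log\dim\mathcal{H})$.
\end{itemize}
We call $E$ \emph{admissible} if it has all four properties.
\end{definition}

The last condition says that $E/(1+\log\dim\mathcal{H})$ is uniformly continuous,
as required in \cite{Vrana}. A function that is monotone on average is invariant
under local isometries, including phases. It is constant on product states, and
smallest there. If it is also fully additive, then it vanishes on product states
and is therefore nonnegative.

The next proposition is the main step.

\begin{proposition}\label{prop:continuity}
Let $E$ be fully additive and monotone on average. Suppose that
\begin{equation}\label{eq:transfer}
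E(\beta)\le E(\alpha)+H(M)
\end{equation}
whenever $\beta$ arises from $\alpha$ by handing a register $M$ from one party to
another. Then $E$ satisfies \eqref{eq:estimate} and is asymptotically continuous.
\end{proposition}
\begin{proof}
Let $\varphi\neq\psi$ be unit vectors in $\mathcal{H}$, and put
$d=\dim\mathcal{H}$. One party can prepare $\psi$ and hand out the shares, so
\eqref{eq:transfer} gives $E(\psi)\le\sum_j\log\dim\mathcal{H}_j=\log d$. With
$\epsilon=\|\psi-\varphi\|$ and $p=\epsilon/(1+\epsilon)$, the unit vector
$\omega=(\psi-\varphi)/\epsilon$ satisfies
\begin{equation}\label{eq:combination}
(1-p)\varphi+p\,\omega=(1-p)\psi.
\end{equation}

Let the parties share $\varphi$ in registers $A=A_1\ldots A_k$. Party $1$ locally
prepares a register $M=QB$, consisting of a qubit $Q$ and a copy
$B=B_1\ldots B_k$ of $\mathcal{H}$, in the state
$\sqrt{1-p}\,\ket0\ket\varphi+\sqrt p\,\ket1\ket\omega$. The register $M$ is
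passed along the parties $1,2,\ldots,k$. While holding it, party $j$ applies the
swap $S_j$ of $A_j$ and $B_j$, controlled on $Q$. After the $j$th swap the state
is
\begin{equation}
\Phi_j=\sqrt{1-p}\,\ket0_Q\ket\varphi_B\ket\varphi_A
+\sqrt p\,\ket1_Q\,S_j\cdots S_1\ket\omega_B\ket\varphi_A .
\end{equation}
Consider measuring $M$ in a product basis of $Q$ and $B$ that contains
$\ket0\ket\varphi$. This outcome has probability $1-p$, and the remaining
probability lies on the $d$ outcomes with $Q=1$. The entropy of a state is at
most the entropy of its outcomes in any orthonormal basis, so in each $\Phi_j$
\begin{equation}
H(M)\le h(p)+p\log d.
\end{equation}
Local operations do not increase $E$, and $M$ changes hands $k-1$ times. Hence
\begin{equation}\label{eq:pass}
E(\Phi_k)\le E(\varphi)+(k-1)\bigl(h(p)+p\log d\bigr).
\end{equation}

All $k$ swaps together exchange $A$ with $B$, so $B$ factors out:
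\begin{equation}
\Phi_k=\ket\varphi_B\otimes
\bigl(\sqrt{1-p}\,\ket0_Q\ket\varphi_A+\sqrt p\,\ket1_Q\ket\omega_A\bigr).
\end{equation}
Party $k$ discards $B$ and measures $Q$ in an orthonormal basis containing
$\sqrt{1-p}\,\ket0+\sqrt p\,\ket1$. This outcome leaves the vector
\eqref{eq:combination} in $A$, that is, the state $\psi$ with probability
$(1-p)^2$. Since $E$ is nonnegative and monotone on average,
\begin{equation}
E(\Phi_k)\ge(1-p)^2E(\psi)\ge E(\psi)-2p\log d.
\end{equation}
Combining this with \eqref{eq:pass}, and then exchanging $\varphi$ and $\psi$,
proves \eqref{eq:estimate}.

Finally, we may choose the phases so that $F=\langle\varphi|\psi\rangle\ge0$.
Then $p^2\le\epsilon^2=2(1-F)\le2(1-F^2)=2D(\varphi,\psi)^2$, so
\eqref{eq:estimate} implies asymptotic continuity.
\end{proof}

It remains to prove the converse bound. We extend a function $E$ on pure states
linearly to $V$ by setting $E([\alpha])=E(\alpha)$.

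\begin{proposition}\label{prop:converse}
If $E$ is admissible and $x\succeq y$, then $E(x)\ge E(y)$.
\end{proposition}
\begin{proof}
Fix $\delta>0$ and take protocols as in \eqref{eq:order}, with errors at most
$\epsilon_n$, where $0<\epsilon_n\to0$. Let each party announce which Kraus
operator it has applied at each step, and measure in a basis whatever it would
discard, announcing that result too. Since the input is pure, this refines the
output into an ensemble $(P(i),\beta_i)$ of pure states on the space of
$y^{(n)}$. By \eqref{eq:distance},
\begin{equation}
\sum_iP(i)\,D(\beta_i,y^{(n)})^2\le\epsilon_n^2,
\end{equation}
so by Markov's inequality $D(\beta_i,y^{(n)})^2\le\epsilon_n$ with probability at
least $1-\epsilon_n$. The logarithm of the dimension of the output space is
$O(n)$. Thus asymptotic continuity and additivity give
$E(\beta_i)\ge nE(y)-o(n)$, uniformly over these outcomes. For the other outcomes
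$E(\beta_i)\ge0$. Therefore
\begin{equation}
nE(x)+\delta n+O(1)
=E\bigl(x^{(n)}\otimes\GHZ^{\otimes\lfloor\delta n\rfloor}\bigr)
\ge\sum_iP(i)E(\beta_i)\ge nE(y)-o(n).
\end{equation}
The claim follows on dividing by $n$ and taking $n\to\infty$, then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r$ is achievable, then $[\varphi]\succeq r[\psi]$, so
$E(\varphi)\ge rE(\psi)$ for every admissible $E$ by
Proposition~\ref{prop:converse}. This proves ``$\le$'' in \eqref{eq:main}, and
settles the case of an infinite rate.

Now let $r>\rate{\varphi}{\psi}$. Take $L$ from
Proposition~\ref{prop:separation} and put $E(\alpha)=L([\alpha])$. Then $E$ is
normalized. By the three parts of Lemma~\ref{lem:inequalities}, it is fully
additive, is monotone on average, and satisfies \eqref{eq:transfer}. By
Proposition~\ref{prop:continuity} it is admissible. Since
$0\le E(\varphi)<rE(\psi)$, we have $E(\psi)\neq0$ and $E(\varphi)/E(\psi)<r$.
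This proves ``$\ge$''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
An admissible $E$ satisfies \eqref{eq:transfer} by
Lemma~\ref{lem:inequalities}(iii) and Proposition~\ref{prop:converse}, so
Proposition~\ref{prop:continuity} applies.
\end{proof}

\section{Concluding remarks}

The proof reduces asymptotic continuity on pure states to one inequality: handing
over a register increases the measure by at most its entropy. We end with three
comments on its scope.
\begin{itemize}
\item Purity is used twice in Proposition~\ref{prop:continuity}. It keeps the
entropy of the travelling register small, and it makes $B$ factor out after the
swaps. We make no claim about mixed states; for two parties, see \cite{SS}.
\item The constants in \eqref{eq:estimate} grow linearly with $k$, because the
whole register is handed over $k-1$ times. We do not know their optimal values.
\item As in \cite{Vrana}, the measures are obtained nonconstructively. The
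argument gives no formula for them, and so does not evaluate the rates for
$k\ge3$.
\end{itemize}

\end{document}
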